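\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Id}{\mathbf I}
\newcommand{\eff}[1]{\llbracket #1\rrbracket}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}{\Large\bf Sharp minimax estimation of group effects\\ for correlated groups of any size}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a linear model with $m$ groups of regressors, the effect of a group is the length of its contribution to the mean response. Brzyski, Gossmann, Su and Bogdan proved that group SLOPE is asymptotically minimax for a sparse vector of such effects when the groups are mutually orthogonal and of bounded rank, and they asked about general designs. Here we find the minimax risk, with its constant, for groups of any rank and for every design with bounded sparse eigenvalues. With $k$ relevant groups its leading term is $\sigma^2kt_k$, where $t_k$ is a threshold of the Benjamini--Hochberg type, computed from the spurious effects which least squares assigns to clusters of irrelevant groups. One estimator attains this risk without knowing $k$. Our main interest is in ranks larger than $\log(m/k)$. There the effects can be estimated far more accurately than the coefficients, no tuning of group SLOPE attains even the right order, and the constant depends on all canonical correlations between groups rather than on the largest one. As an application we obtain the exact minimax constant for the sizes of the components of a sparse additive model. It is the same for dependent and for independent covariates.
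\end{abstract}

\section{Introduction}

Consider a regression model whose explanatory variables come in $m$ groups,
\begin{equation}\label{model}
y=\sum_{i=1}^mX_i\beta_i+\sigma z,\qquad z\sim\mathcal N(0,\Id_n),
\end{equation}
where $X_i$ is a known matrix of rank $l_i\ge1$ and at most $k$ of the vectors $X_i\beta_i$ are nonzero. A group may consist of the markers of one gene, the levels of one factor, or the basis functions of one covariate. Often the individual coefficients are of little interest. What one wants is the \emph{effect} $\|X_i\beta_i\|$ of each group, which measures how much of the variation of the response comes from it.

For single orthogonal regressors the minimax risk is asymptotic to $2\sigma^2k\log(m/k)$ \cite{DJHS}. It is attained adaptively by false discovery rate thresholding \cite{ABDJ} and by SLOPE \cite{SC}, and the constant is the same under isotropic Gaussian designs \cite{SC,GGWM}. Brzyski, Gossmann, Su and Bogdan \cite[Theorem 2.6]{gS} carried this link between testing and estimation over to group effects. Their theorem on group SLOPE (gSLOPE) requires that the groups are orthogonal and that their ranks stay bounded, and they pose the case of general designs as an open problem.

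Bounded ranks hide what is special about group effects, since then the effects are exactly as hard to estimate as the coefficients. For groups of rank $l$ the coefficients cannot be estimated with squared error below the order $k(l+\log(m/k))$ \cite{LPTG,AG}. On the other hand, in the sequence model a group can be selected as soon as its squared effect is of order $\log(m/k)+\sqrt{l\log(m/k)}$ \cite{BMNT}. Sharp boundaries of this kind are known for smooth components observed in independent white noises \cite{Erm,GI,BS}. Thus a large group can be found and measured when its coefficient vector cannot be estimated better than by zero. This makes correlated designs difficult. The usual way to handle correlation is to subtract the fitted contributions of the other groups, and here the error of those fits is much larger than the signals one is looking for.

In this article we remove both restrictions. Under a sparse eigenvalue condition alone, with no decay or locality of correlations, we find the minimax risk for group effects by one formula, valid for all ranks (Theorem \ref{main}). We make the formula explicit for large groups and show that gSLOPE then loses an unbounded factor. We construct an adaptive estimator which attains the risk, and we use it to find the exact constant for the sizes of the components of a sparse additive model with dependent covariates (Theorem \ref{additive}).

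Several of our tools have predecessors. Small connected sets in a graph of strong correlations were used by Jin, Zhang and Zhang \cite{JZZ} for variable selection with a sparse Gram matrix and randomly placed signals. Screening followed by cleaning is due to \cite{WR}. To deal with many weak correlations we borrow the idea of fingerprints and containers from combinatorics \cite{KW,BMS,ST}, and we pass to operator norms by deleting coordinates, in the spirit of \cite{BT}.

\section{Estimation of group effects}

\subsection{Formulation of the problem}

As in \cite{gS}, write $X_i\beta_i=U_i\theta_i$, where $U_i$ has $l_i$ orthonormal columns. Then $y=U\theta+\sigma z$, and the vector of effects is $\eff\theta:=(\|\theta_1\|,\dots,\|\theta_m\|)\T$. Let $\Theta_k$ be the set of $\theta$ with at most $k$ nonzero groups. We assume that $\sigma$ is known and study
\[
\mathcal R_k:=\inf_{\hz}\sup_{\theta\in\Theta_k}\E\big\|\hz-\eff\theta\big\|^2 .
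\]

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put $G:=U\T U$, with blocks $G_{ij}$. For $T\subset[m]:=\{1,\dots,m\}$ let $U_T$ consist of the groups in $T$, and let $G_T:=U_T\T U_T$. Let $\Pi_T$ be the projection on the span of $U_T$, and $\Pi_T^\perp:=\Id-\Pi_T$. The least squares map $V_T:=G_T^{-1}U_T\T$ is always completed by zero rows outside $T$. Our only assumption on the design is the sparse Riesz condition \cite{ZH} of some order $s\le m$:
\begin{equation}\label{SR}
K^{-1}\Id\preceq G_T\preceq K\Id\qquad\text{whenever }|T|\le s .
\end{equation}
We consider sequences of problems in which $K$ is an arbitrary constant and $k/s\to0$. Finally, put
\[
l:=\max_il_i,\qquad L_k:=\log(m/k),\qquad\psi_k:=L_k+\sqrt{lL_k}.
\]
No relation between $l$ and $L_k$ is assumed.

\subsection{The minimax risk}

If a set $C$ of groups is fitted to pure noise, the sum of the fitted squared effects exceeds its mean by
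\[
Q_C:=\|V_Cz\|^2-\tr G_C^{-1}.
\]

\begin{definition}\label{deft}
A packing is a family of disjoint nonempty subsets of $[m]$, each of size at most $s$. The threshold $t_k$ is the smallest $t\ge0$ such that
\begin{equation}\label{tk}
\sum_{C\in\mathcal C}\P\big(Q_C>t|C|\big)\le k\qquad\text{for every packing }\mathcal C .
\end{equation}
The threshold $\bar t_k\ge t_k$ is defined in the same way, with $\P(Q_C>x)$ replaced by its Chernoff bound $e^{-I_C(x)}$, where $I_C(x):=\sup_{u\ge0}\{ux-\log\E e^{uQ_C}\}$.
\end{definition}

\begin{theorem}[minimax risk]\label{main}
Assume \eqref{SR}, $k\to\infty$ and $k/s\to0$. Then
\[
\mathcal R_k=\sigma^2k\big(t_k+o(\psi_k)\big)\qquad\text{and}\qquad\bar t_k=t_k+o(\psi_k).
\]
Moreover, for any $\bar k=o(s)$ there is a single estimator whose maximal risk over $\Theta_k$ is at most $\sigma^2k(t_k+o(\psi_k))$, uniformly in $1\le k\le\bar k$.
\end{theorem}

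The proof is given in Appendices \ref{appQ}--\ref{appU}. The thresholds can be evaluated by means of the elementary bounds
\begin{equation}\label{rate}
\max\big\{2\|G_C^{-1}\|_F\sqrt w,\ 2\|G_C^{-1}\|w\big\}\le I_C^{-1}(w)\le2\|G_C^{-1}\|_F\sqrt w+2\|G_C^{-1}\|w ,
\end{equation}
see Appendix \ref{appQ}. The upper bound gives $\bar t_k\le2K\psi_k$. The lower bound, applied to singletons, shows that $\bar t_k$ is of order $\psi_k$ if $l=O(L_k)$, or if a fixed fraction of the groups have rank of order $l$. In both cases $\mathcal R_k\sim\sigma^2kt_k$.

If the groups are orthogonal, then $Q_C>t|C|$ forces $Q_{\{i\}}>t$ for some $i\in C$. Hence $t_k$ solves
\[
\sum_{i=1}^m\P\big(\chi^2_{l_i}-l_i>t\big)=k .
\]
This is a Benjamini--Hochberg threshold for an averaged null distribution, like the sequence $\lambda^{mean}$ of \cite{gS}. The difference is that groups are made comparable by subtracting their ranks and not by dividing by weights. For bounded ranks $t_k\sim2\log(m/k)$, as in \cite{gS}.

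\subsection{Large groups and the impact of correlations}

Let $M(v)$ be the largest size of a packing all of whose members satisfy $\|G_C^{-1}\|_F\ge v|C|$.

\begin{corollary}\label{large}
If, in addition to the assumptions of Theorem \ref{main}, $l/L_k\to\infty$, then
\[
\mathcal R_k=2\sigma^2k\Big(\sup_{v\ge0}v\sqrt{\log_+(M(v)/k)}+o\big(\sqrt{lL_k}\big)\Big).
\]
In particular, if all ranks equal $l$ and $\max_{i\ne j}\|G_{ij}\|_F^2=o(l)$, then $\mathcal R_k\sim2\sigma^2k\sqrt{l\log(m/k)}$, as for orthogonal groups.
\end{corollary}

\begin{proof}
Let $t^*$ be twice the supremum. The lower bound in \eqref{rate} gives $\bar t_k\ge t^*$. For the converse, note that $v_C:=\|G_C^{-1}\|_F/|C|\le K\sqrt{l/|C|}$. Divide $[0,K\sqrt l]$ into a fixed number $b$ of equal intervals. In any packing, at most $M(v)$ sets have $v_C$ in the interval with left end $v$. Apply \eqref{rate} to them with $w=\log_+(M(v)/k)+\log b$. Their Chernoff bounds add up to at most $k/b$ at a level $t^*+(2K/b+o(1))\sqrt{lL_k}$. Since $b$ is arbitrary, the first claim follows.

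In the special case, $v_C\le\sqrt l$ if $|C|\ge K^2$, and $v_C=\sqrt{l/|C|}+o(\sqrt l)$ otherwise. Also $M(\sqrt l)=m$.
\end{proof}

For example, suppose that the groups have rank $l$ and form mutually orthogonal pairs, with canonical correlations $\rho_1\ge\dots\ge\rho_l$ inside each pair and $\rho_1$ bounded away from one. Then \eqref{rate} and Corollary \ref{large} give
\[
\frac{\mathcal R_k}{2\sigma^2k}\sim
\begin{cases}
L_k\max\Big\{1,\ \dfrac1{2(1-\rho_1)}\Big\}&\text{if }l/L_k\to0,\\[3mm]
\sqrt{lL_k}\,\max\Big\{1,\ \dfrac1l\displaystyle\sum_{j=1}^l\frac{1+\rho_j^2}{2(1-\rho_j^2)^2}\Big\}^{1/2}&\text{if }l/L_k\to\infty .
\end{cases}
\]
One canonical correlation of $0.99$ multiplies the risk by $50$ for small groups. For large groups it has no effect, and neither do $o(l)$ such correlations.

For large groups gSLOPE loses a factor of order $\sqrt{l/L_k}$, already in the orthogonal case.

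\begin{proposition}
If the groups are orthogonal and have rank $l$, then for all weights and tuning sequences the maximal risk of the gSLOPE estimate of $\eff\theta$ over $\Theta_k$ is at least $\sigma^2kl/(2\pi)$.
\end{proposition}

\begin{proof}
Let $\sigma=1$ and $x:=\eff{U\T y}$. By \cite[Appendix C]{gS} the estimate is the proximal map of a seminorm evaluated at $x$. It therefore equals $x-g$, where $g$ is the projection of $x$ on a compact convex set $\mathcal K$. Let $u$ have $k$ entries $k^{-1/2}$ and the others zero, and put $h:=\max_{g'\in\mathcal K}\langle g',u\rangle$. At $\theta=0$ the bias in direction $u$ is at least $\sqrt k\,\E\chi_l-h$. If $\eff\theta=ru$ and $r\to\infty$, then $\E\langle x-ru,u\rangle\to0$ and $\langle g,u\rangle\to h$, so this bias tends to $-h$. The maximal risk is thus at least $k(\E\chi_l)^2/4$, and $\E\chi_l\ge\sqrt{2l/\pi}$.
\end{proof}

\subsection{The estimation procedure}

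We describe the estimator for $\sigma=1$, in a setting wide enough to cover additive models. The mean $\mu$ of $y$ is arbitrary, and $U$ is any matrix satisfying \eqref{SR}; its blocks need not be orthonormal. We are given a block diagonal matrix $A$ with blocks $0\preceq A_i\preceq\Id$. Let $t_k(A)$ be the threshold \eqref{tk} with $Q_C$ replaced by $Q_C^A:=\|AV_Cz\|^2-\|AV_C\|_F^2$. For Theorem \ref{main} one takes $A=\Id$. Let $A_P$ be $A$ with the blocks indexed by $P$ replaced by identities, and put
\begin{equation}\label{B}
B_{P,T}:=A_P(V_{P\cup T}-V_P)=A_PV_{P\cup T}\Pi_P^\perp .
\end{equation}
This matrix gives the change of the least squares coefficients when $T$ is added to $P$.

We use the standard cloning of a Gaussian observation \cite{Nem}. Given precisions $p_j>0$ with sum one, draw independent $\xi_j\sim\mathcal N(0,\Id/p_j)$. The \emph{copies} $y+\xi_j-\sum_ip_i\xi_i$ are independent with laws $\mathcal N(\mu,\Id/p_j)$. For a copy $y'$ of precision $p$,
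\[
q(B,y'):=\|By'\|^2-p^{-1}\|B\|_F^2
\]
is an unbiased estimate of $\|B\mu\|^2$.

\medskip
\noindent\textbf{Procedure 1.} The input consists of $\bar k$ and parameters $\eta\in(0,1/8]$, $\gamma>0$ and $N$. Create copies $y^0,y^3,y^4$ of precision $\eta$, copies $y^{2,0},\dots,y^{2,N-1}$ of precision $\eta/N$, and a copy $y^1$ of precision $\sigma_1^{-2}:=1-4\eta$. Run steps 1--3 for each level $\kappa\in\{1,2,4,\dots\}$ below $2\bar k$.
\begin{enumerate}\setlength\itemsep{0pt}
\item Let $Z_\kappa$ maximize $q(\Pi_T,y^0)$ over $|T|\le\kappa$. Put $P_0:=Z_1\cup Z_2\cup Z_4\cup\dots\cup Z_\kappa$.
\item For $j=0,\dots,N-1$, let $T_j$ maximize $q(B_{P_j,T},y^1)-\sigma_1^2t_\kappa(A)|T|$ over $|T|\le\kappa$, and put
\[
P_{j+1}:=P_j\cup\big\{i\in T_j:\ q(U_i\T\Pi_{P_j}^\perp,y^{2,j})\ge2\gamma\psi_\kappa\big\}.
\]
\item Let $S_\kappa$ be one of $P_0,\dots,P_{N-1}$, chosen uniformly at random.
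\item Put $S_{1/2}:=\emptyset$. Let $\hat\kappa$ be the largest level with $q(V_{S_\kappa}-V_{S_{\kappa/2}},y^3)>\eta\kappa\psi_\kappa$, or $1/2$ if there is none.
\item Return $\hz_i:=q\big((V_{S_{\hat\kappa}})_i,y^4\big)_+^{1/2}$, where $(V_S)_i$ is the $i$th block row of $V_S$.
\end{enumerate}
The randomization can be averaged out, since the loss is convex.

\begin{theorem}[risk of Procedure 1]\label{oracle}
Assume \eqref{SR} and $\bar k/s\to0$. The parameters $\eta,\gamma,N$ can be chosen, depending only on $K$ and $s/\bar k$, so that
\[
\Big(\E\big\|\hz-\eff\theta\big\|^2\Big)^{1/2}\le\Big(kt_k(A)+\|\theta\|^2-\|A\theta\|^2\Big)^{1/2}+\sqrt K\|e\|+o\big(\sqrt{k\psi_k}\big),
\]
uniformly over $U$, $A$, $1\le k\le\bar k$ and all means $\mu=U\theta+e$ with $\theta\in\Theta_k$ and $\|e\|^2\le k\psi_k$.
\end{theorem}

\subsection{Sparse additive models with dependent covariates}

Suppose that we observe $n$ independent copies of a vector $x\in[0,1]^m$ and of a response
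\[
f_1(x_1)+\dots+f_m(x_m)+\sigma\xi,
\]
where $\xi\sim\mathcal N(0,1)$ is independent of $x$. Let $\varphi_1,\varphi_2,\dots$ be the nonconstant elements of the orthonormal trigonometric basis. The class $\mathcal F_k$ consists of all $(f_1,\dots,f_m)$ with at most $k$ nonzero components, each of the form $\sum_jf_{ij}\varphi_j$ with $\sum_jj^{2\alpha}f_{ij}^2\le R^2$. Here $\alpha>1/2$, $R$ and $\sigma$ are fixed and known. We assume that each $x_i$ is uniform, that each pair $(x_i,x_j)$ has a density with $L^2$ norm at most $K$, and that
\begin{equation}\label{conc}
K^{-1}\sum_{i\in T}\|g_i\|_{L^2}^2\le\E\Big(\sum_{i\in T}g_i(x_i)\Big)^2\le K\sum_{i\in T}\|g_i\|_{L^2}^2
\end{equation}
for all centered functions $g_i$ and all $|T|\le s$, where $s\le m$.

\begin{theorem}\label{additive}
Let $k\to\infty$, $k/s\to0$, $\log(m/k)=o(n^{1/(2\alpha+1)})$ and $k^2n^{2/(4\alpha+1)}\log(mn)=o(n)$. Then
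\[
\inf_{\hz}\sup_{\mathcal F_k}\E\sum_{i=1}^m\big(\hz_i-\|f_i\|_{L^2}\big)^2\sim(4\alpha+1)\,k\,R^{\frac2{4\alpha+1}}\left(\frac{2\sigma^4\log(m/k)}{(2\alpha+1)(4\alpha+1)\,n^2}\right)^{\frac{2\alpha}{4\alpha+1}}.
\]
\end{theorem}

The proof is in Appendix \ref{appA}. This risk is of smaller order than the rate $kn^{-2\alpha/(2\alpha+1)}$ for the regression function itself \cite{RWY}, and it does not involve the joint law of the covariates. A similar insensitivity to dependence is known for the estimation of one prescribed component \cite{HKM,GMW}. Here the risk comes from the search for the relevant components among $m$ candidates.

\section{Discussion}

The link between false discovery rate thresholds and minimax estimation survives both correlations and large ranks, provided that the threshold is computed for clusters of groups and for centered squared effects. The formula has a simple reading. A cluster $C$ can carry a squared effect $t|C|$ unnoticed if it does so with probability below $\P(Q_C>t|C|)$, and $t_k$ is the level at which such clusters can just absorb $k$ relevant groups. Theorem \ref{main} says that no other way of hiding signals, however many weak correlations it uses, does better.

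Our results have limits. Procedure 1 searches over subsets, and we do not know whether the constant can be attained in polynomial time for every design satisfying \eqref{SR}. We do not claim that it controls the group false discovery rate. If a few groups are far larger than all the others, the remainder in Theorem \ref{main} may exceed the main term. These questions, and the case of unknown $\sigma$, remain open.

\appendix

\section{Gaussian quadratic forms}\label{appQ}

In Appendices \ref{appQ}--\ref{appU} we take $\sigma=1$, and we write $L=L_k$ and $\psi=\psi_k$. Statements are meant to hold far enough along the sequence of problems. The letter $c$ denotes positive constants, which may depend on $K$ and on constants fixed earlier. We often use that $L\to\infty$, $L\le\psi$ and $l\le\psi^2/L$, and that $[m]$ has at most $(em/r)^r$ subsets of size at most $r$, for real $0<r\le m$.

Let $\Gamma$ be symmetric with eigenvalues $d_j$, and let $Q=z\T\Gamma z-\tr\Gamma$. For $0\le2u\|\Gamma\|<1$,
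\begin{equation}\label{cgf}
\log\E e^{uQ}=-\sum_j\Big(ud_j+\frac12\log(1-2ud_j)\Big)\le\frac{u^2\|\Gamma\|_F^2}{1-2u\|\Gamma\|}.
\end{equation}
The Chernoff bound then gives \cite{LM,BLM}
\begin{equation}\label{LM}
\P\big(Q>2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x\big)\le e^{-x},
\end{equation}
and with it the upper bound in \eqref{rate} and the inequality $t_k(A)\le2K\psi$. If $\Gamma\succeq0$, then $\log\E e^{uQ}$ is at least $u^2\|\Gamma\|_F^2$ and is infinite for $2u\|\Gamma\|\ge1$. This gives the lower bound in \eqref{rate}.

Let $B$ have bounded norm and rank at most $d$, and let $y'$ be a copy of fixed precision. Expanding the square and using \eqref{LM}, we get
\begin{align}
\operatorname{Var}q(B,y')&\le c\big(\|B\mu\|^2+d\big),\label{var}\\
\P\Big(\big|q(B,y')-\|B\mu\|^2\big|>c\big(\|B\mu\|\sqrt x+\sqrt{dx}+x\big)\Big)&\le4e^{-x}.\label{dev}
\end{align}
We also write $q(B,z):=\|Bz\|^2-\|B\|_F^2$.

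\section{The lower bound}\label{appL}

\begin{lemma}\label{bayes}
Let $k\to\infty$, fix $\varepsilon>0$, and let $\mathcal C$ be a packing by sets of bounded size. For $C\in\mathcal C$ let $\nu_C$ be a law of $\theta_C$ under which $\E\|\theta_C\|^2=x_C$ and $\E\|\theta_C\|^4\le c\psi^2$. Let $\Lambda_C$ be the density, with respect to $\mathcal N(0,\Id)$, of the law of $U_C\theta_C+z$ for $\theta_C\sim\nu_C$. Let $\pi_C\le1/2$ satisfy $\sum\pi_C|C|\le(1-\varepsilon)k$, and suppose that under this law $\pi_C\Lambda_C\to0$ in probability, uniformly in $C$.

Draw the $\theta_C$ independently from $(1-\pi_C)\delta_0+\pi_C\nu_C$, and set the remaining groups to zero. Then every estimator satisfies
\[
\E\big[\|\hz-\eff\theta\|^2;\ \theta\in\Theta_k\big]\ge\sum_C\pi_Cx_C-o(k\psi).
\]
\end{lemma}

\begin{proof}
Fix $C$ and $\delta>0$. Condition on the other groups and subtract their contribution from $y$. Let $\E_0$ and $\E_1$ refer to $\theta_C=0$ and $\theta_C\sim\nu_C$, and let $\Omega:=\{\pi_C\Lambda_C\le\delta\}$. A change of measure gives
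\begin{align*}
(1-\pi_C)\E_0\|\hz_C\|^2+\pi_C\E_1\|\hz_C-\eff{\theta_C}\|^2
&\ge\pi_C\E_1\Big[\frac{\|\hz_C\|^2}{2\delta}+\|\hz_C-\eff{\theta_C}\|^2;\ \Omega\Big]\\
&\ge\frac{\pi_C}{1+2\delta}\E_1\big[\|\theta_C\|^2;\Omega\big]=\frac{\pi_C(x_C-o(\psi))}{1+2\delta}.
\end{align*}
Summing over $C$ and letting $\delta\to0$ proves the bound without the restriction to $\Theta_k$.

The number of nonzero groups has variance $O(k)$, and $\|\theta\|^2$ has mean $O(k\psi)$ and variance $O(k\psi^2)$. So the event $\{\theta\in\Theta_k,\ \|\theta\|^2\le ck\psi\}$ has probability tending to one. Project $\hz$ on the ball of radius $\sqrt{ck\psi}$. On this event the loss does not increase. Its complement contributes $o(k\psi)$ to the risk of the projected estimator, by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{lower}
Under the assumptions of Theorem \ref{main}, $\mathcal R_k\ge k\bar t_k-o(k\psi)$.
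\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and put $t:=\bar t_k-\varepsilon\psi$. We may assume that $t\ge\varepsilon\psi$. Some packing has $\sum p_C>k$, where $p_C:=e^{-I_C(t|C|)}$. By \eqref{rate}, $p_C\le e^{-c|C|L}$ with $c=(\varepsilon/2K)^2$. The sets with $|C|>2/c$ thus contribute at most $me^{-2L}=o(k)$, and we discard them. We can then choose $0<\pi_C\le p_C$ with $\sum\pi_C|C|=(1-\varepsilon)k$.

Put $x_C:=(1-\varepsilon)t|C|$. Let $d_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $G_C^{-1}$. Let $u$ attain the supremum defining $I_C(x_C)$, and put $a_j:=2ud_j/(1-2ud_j)$. Differentiation of \eqref{cgf} gives
\[
\sum_jd_ja_j=x_C,\qquad I_C(x_C)=\frac12\sum_j\big(a_j-\log(1+a_j)\big).
\]
Choose a constant $b$ such that $a\le(1+\varepsilon)(a-\log(1+a))$ for $a>b$. Let $\nu_C$ be the law of $\sum_j\sqrt{d_j}\,\xi_je_j$ with independent $\xi_j$, where $\xi_j\sim\mathcal N(0,a_j)$ if $a_j\le b$ and $\xi_j=\sqrt{a_j}$ otherwise. Its second moment is $x_C$, and its fourth moment is at most $3x_C^2$.

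The vectors $\sqrt{d_j}U_Ce_j$ are orthonormal, so under $\E_1$ the variable $\log\Lambda_C$ is a sum of independent terms. A term with $a_j\le b$ has mean $(a_j-\log(1+a_j))/2$ and variance $a_j^2/2$. A term with $a_j>b$ has mean $a_j/2$ and variance $a_j$. Hence the variance of $\log\Lambda_C$ is at most a constant times its mean. By convexity of $I_C$, the mean is at most
\[
(1+\varepsilon)I_C(x_C)\le(1-\varepsilon^2)I_C(t|C|)\le(1-\varepsilon^2)\log(1/\pi_C).
\]
Since $\log(1/\pi_C)\ge cL$, Chebyshev's inequality shows that $\pi_C\Lambda_C\to0$ uniformly. Lemma \ref{bayes} yields $\mathcal R_k\ge(1-\varepsilon)^2kt-o(k\psi)$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Decomposition of sparse Gram matrices}\label{appD}

The next lemma splits every small set of groups into one part that has few possible values and bounded clusters that are nearly orthogonal to everything else.

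\begin{lemma}\label{decomp}
Assume \eqref{SR}, $k=o(s)$, and either {\rm(I)} $l=O(L)$ or {\rm(II)} $l/L\to\infty$. Fix $a\ge1$ and $\varepsilon\in(0,1)$, and let $\mathcal P$ be a family of subsets of $[m]$ with $\log|\mathcal P|=o(kL)$. There exist a constant $D$, a graph on $[m]$ of maximal degree $e^{o(L)}$, and a family $\mathcal H$ with $\log|\mathcal H|\le\varepsilon kL$, with the following property.

If $P\in\mathcal P$, $P\subset W$ and $|W|\le ak$, then $W$ has a partition into a set $H\in\mathcal H$ containing $P$ and connected sets of size at most $D$, such that the part $\Delta$ of $G_W$ outside the diagonal blocks of this partition satisfies
\begin{equation}\label{small}
\|\Delta\|_F\sqrt{kL}+\|\Delta\|kL\le\varepsilon k\psi .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to obtain both bounds with $\varepsilon$ multiplied by a constant depending only on $a$ and $K$. Let $\delta\in(0,\varepsilon^2)$ be a constant to be chosen at the end, and put $\tau:=\delta^{3/2}$.

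\emph{Step 1: the graph.} In case (II) join $i\ne j$ if $\|G_{ij}\|_F>\tau\sqrt l$. By \eqref{SR}, the sum of $\|G_{ij}\|_F^2$ over fewer than $s$ indices $j$ is at most $K^2l$. Since $s\to\infty$, the degrees are at most $K^2/\tau^2$.

In case (I) join $i\ne j$ if $\|G_{ij}\|>\tau$. Fix $i$ and $b\in(0,1/2)$. For a neighbor $j$, let $e_j\in\mathbb R^{l_i}$ be a top right singular vector of $G_{ji}$. Every unit vector $v$ has $\|G_{ji}v\|\ge\tau|\langle e_j,v\rangle|$. So by \eqref{SR} at most $K^2/(\tau b)^2$ neighbors satisfy $|\langle e_j,v\rangle|\ge b$. Take $v$ to be a normalized Gaussian vector. A given neighbor then satisfies this inequality with probability at least $\frac12\P(\mathcal N(0,1)\ge2b\sqrt l)\ge ce^{-4b^2l}$, because the component orthogonal to $e_j$ has squared norm at most $2l$ with probability at least $1/2$. The degree is therefore at most $ce^{4b^2l}$. As $b$ is arbitrary, it is $e^{o(L)}$.

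\emph{Step 2: the groups to be removed.} Fix $P$ and $W$. By components we mean those of the graph induced on $W$. Let $\Delta^0$ be $G_W$ with the diagonal blocks of the components set to zero, so that $\|\Delta^0\|\le K$. We construct $R\subset W$ and a matrix $w$, with block rows $w_j$ for $j\in W$, such that
\begin{equation}\label{witness}
\|w\|_F^2\le(1+K^2)|W|/\varepsilon^2,\qquad\|(\Delta^0w)_i\|_F\ge1\quad\text{for }i\in R,
\end{equation}
and such that the matrix $\Delta^1$, formed by the block rows of $\Delta^0$ outside $R$, is small.

In case (II) take $w:=\Id/(\varepsilon\sqrt l)$, and let $R$ consist of all $i$ for which the second inequality in \eqref{witness} holds. Then $\|\Delta^1\|_F\le\varepsilon\sqrt{l|W|}$.

In case (I) start with $R=\emptyset$ and give every group load zero. As long as $\|\Delta^1\|>\varepsilon$, choose a unit vector $v$ with $\|\Delta^1v\|>\varepsilon$ and append it to $w$ as a column. Add $\|(\Delta^0v)_i\|^2$ to the load of each $i\notin R$, and move to $R$ the groups whose load has reached one. Each round adds at least $\varepsilon^2$ to the total load, and no load exceeds $1+K^2$. So the process stops with \eqref{witness} and $\|\Delta^1\|\le\varepsilon$.

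\emph{Step 3: sampling.} Call $j$ heavy if $\|w_j\|_F^2>1/\delta$; in case (II) no $j$ is heavy. Let $F$ contain all heavy groups, and each other group of $W$ independently with probability $\delta$. Put $\tilde w_j:=w_j$ for heavy $j$ and $\tilde w_j:=w_j\mathbf 1_{\{j\in F\}}/\delta$ otherwise.

For $i\in R$, the matrix $Y:=(\Delta^0\tilde w)_i$ is the sum of $f:=(\Delta^0w)_i$ and independent centered terms. Groups in different components are not adjacent, so these terms have Frobenius norm at most $\tau\delta^{-3/2}=1$. If $v$ is the sum of their second moments, then $\E\|Y\|_F^2=\|f\|_F^2+v\ge1$ and
\[
\E\|Y\|_F^4\le8\big(\|f\|_F^4+v+3v^2\big)\le24\big(\E\|Y\|_F^2\big)^2 .
\]
By the Paley--Zygmund inequality, $\|Y\|_F^2\ge1/2$ with probability at least $1/96$.

In case (II) put $u:=\tilde w$. In case (I) put $u:=\tilde w\xi$, with an independent standard Gaussian vector $\xi$, and apply the same inequality given $\tilde w$. In both cases $u$ is supported on $F$, and each $i\in R$ is \emph{caught}, meaning that $\|(\Delta^0u)_i\|_F\ge1/2$, with probability at least $p:=1/1152$.

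We have $\E|F|\le\delta(\|w\|_F^2+|W|)$ and $\E\|u\|_F^2\le\|w\|_F^2/\delta$. Hence there is a constant $c_0$, depending on $a,K,\varepsilon$ but not on $\delta$, such that
\begin{equation}\label{valid}
|F|\le c_0\delta k,\qquad\|u\|_F^2\le c_0k/\delta
\end{equation}
with probability at least $1-p/2$. Choose $N_0$ with $(1-p/2)^{N_0}\le\varepsilon$ and make $N_0$ independent draws. We conclude that there exist at most $N_0$ pairs $(F,u)$ satisfying \eqref{valid} which together catch all but $\varepsilon|W|$ elements of $R$.

\emph{Step 4: containers.} In case (I) fix in advance, for every $F\subset[m]$, a $\sqrt{\varepsilon k/N_0}$-net of the ball in \eqref{valid} with at most $(1+2\sqrt{c_0N_0/(\delta\varepsilon)})^{l|F|}$ points. Let $u'$ be the point of the net nearest to $u$. By \eqref{SR}, at most $16K^2\varepsilon k/N_0$ groups $i\in W$ have $\|(G(u-u'))_i\|>1/4$. In case (II) put $u':=u$.

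The \emph{container} of a pair is $\{i\in[m]:\|(Gu')_i\|_F\ge1/4\}$. It is determined by $(F,u')$ in case (I), and by $F$ alone in case (II). By \eqref{SR}, any subset of it with at most $s-|F|$ elements has at most $16K^2c_0k/\delta$ elements. Since $k=o(s)$, the whole container has $O(k)$ elements.

If the component of $i$ does not meet $F$, then $(\Delta^0u)_i=(Gu)_i$. Therefore, with at most $(a+16K^2)\varepsilon k$ exceptions, every element of $R$ lies in a container or in a component which meets one of the sets $F$.

\emph{Step 5: the partition.} Put $D:=\lceil1/\varepsilon\rceil$. Call the following groups seeds: the elements of $P$ and of the sets $F$, the elements of $R$ lying in containers, the exceptions from Step 4, and one group from each component larger than $D$. Let $H$ be the union of the components which contain a seed. The other components complete the partition.

Since $R\subset H$, and $\Delta$ is $\Delta^0$ with its $H\times H$ block set to zero, both norms of $\Delta$ are at most twice those of $\Delta^1$. Thus $\|\Delta\|_F\le2\varepsilon\sqrt{akl}$ in both cases. In case (I) we have $\|\Delta\|\le2\varepsilon$, and in case (II) we have $\|\Delta\|kL\le KkL=o(k\psi)$. This gives \eqref{small}.

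It remains to count the sets $H$ which can arise as $P$ and $W$ vary. The logarithm of the number of choices is
\begin{itemize}\setlength\itemsep{0pt}
\item $o(kL)$ for $P$;
\item at most $c\,\delta\log(e/\delta)kL$ for the sets $F$ and their containers, with $c$ independent of $\delta$ (in case (I) this uses $l=O(L)$);
\item $O(k)$ for the seeds inside the containers;
\item at most $(2a+16K^2+o(1))\varepsilon kL$ for the remaining seeds.
\end{itemize}
Given the seeds, $H$ is traced by a walk of at most $3ak$ moves, each of which goes to a neighbor or jumps to the next seed. If $d$ is the maximal degree, there are at most $(d+2)^{3ak}=e^{o(kL)}$ such walks. A small enough $\delta$ completes the proof.
\end{proof}

\section{The largest spurious effect}\label{appN}

\begin{lemma}\label{null}
Assume \eqref{SR} and $k=o(s)$. Let $\mathcal P$ be a nonrandom family of sets of size $O(k)$, with $\log|\mathcal P|=o(kL)$. For every $\varepsilon>0$, with probability tending to one,
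\[
q(B_{P,T},z)\le t_k(A)|T|+\varepsilon k\psi\qquad\text{for all }P\in\mathcal P\text{ and }|T|\le k .
\]
\end{lemma}

\begin{proof}
By passing to subsequences we may assume (I) or (II). It suffices to prove the claim with $c\sqrt\varepsilon$ in place of $\varepsilon$, where $c$ does not depend on $\varepsilon$. Write $t=t_k(A)$, and apply Lemma \ref{decomp} to each $W=P\cup T$. Put
\[
\widetilde G:=G_W-\Delta,\qquad\widetilde B:=A_P(\widetilde G^{-1}U_W\T-V_P).
\]
Then $B_{P,T}-\widetilde B=-A_PG_W^{-1}\Delta\widetilde G^{-1}U_W\T$. So both norms of $B_{P,T}\T B_{P,T}-\widetilde B\T\widetilde B$ are at most a constant times those of $\Delta$. Use \eqref{LM} with $x=2kL$, a union bound over $(P,T)$, and \eqref{small}. With probability tending to one, $q(B_{P,T},z)\le q(\widetilde B,z)+c\varepsilon k\psi$ for all pairs.

The matrix $\widetilde G$ is block diagonal and $P\subset H$. Hence
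\[
q(\widetilde B,z)=q(B_{P,H},z)+\sum_CQ_C^A,
\]
where $C$ runs over the connected sets of the partition. These are disjoint subsets of $T$. There are at most $e^{2\varepsilon kL}$ pairs $(P,H)$. So \eqref{LM} with $x=3\varepsilon kL$ bounds the first term by $c\sqrt\varepsilon k\psi$ for all of them, with probability tending to one. The second term is at most $(t+2\varepsilon\psi)|T|+\Xi$, where
\[
\Xi:=\sum_{C\in\mathcal D}\big(Q_C^A-(t+2\varepsilon\psi)|C|\big)_+
\]
and $\mathcal D$ is the family of all connected sets of size at most $D$. It remains to show that $\E\Xi=o(k\psi)$. From here on, constants may depend on $\varepsilon$.

Each member of $\mathcal D$ meets only $e^{o(L)}$ others, so greedy coloring splits $\mathcal D$ into $e^{o(L)}$ packings. With $p_C:=\P(Q_C^A>t|C|)$, the definition of $t$ gives $\sum_{\mathcal D}p_C\le ke^{o(L)}$.

Put $x_C:=(t+\varepsilon\psi)|C|$ and $r^2:=\|AV_C\|_F^2+x_C\le c\psi^2/L$. By \eqref{LM}, $\P(Q_C^A>x_C)\le\min\{p_C,1/2\}$. Let $\bar\Phi$ be the normal tail. The Gaussian isoperimetric inequality \cite{BLM} states that if $g$ is $1$-Lipschitz and $\P(g(z)>r)=\bar\Phi(b)$, then $\P(g(z)>r+h)\le\bar\Phi(b+h)$ for $h\ge0$. For $b\ge0$ the right side is at most $\bar\Phi(b)e^{-h^2/2}$. The function $\|AV_Cz\|$ is $\sqrt K$-Lipschitz, and $\sqrt{r^2+u}-r\ge u/(2\sqrt{r^2+u})$. Hence, for $u\ge\varepsilon\psi$,
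\[
\P(Q_C^A>x_C+u)\le p_C\exp\Big(-\frac{u^2}{8K(r^2+u)}\Big)\le p_Ce^{-cuL/\psi}.
\]
Integration over $u\ge\varepsilon\psi$ gives $\E\Xi\le k\psi e^{-c\varepsilon L+o(L)}=o(k\psi)$.
\end{proof}

\section{The risk of Procedure 1}\label{appU}

Let $S$ be the support of $\theta$, and let $\kappa_0$ be the level in $[k,2k)$. Put $\mathcal E:=\|\Pi_{Z_{\kappa_0}}^\perp\mu\|^2$.

\begin{lemma}\label{pilot}
Under the assumptions of Theorem \ref{oracle} there is a constant $c_1$, depending only on $\eta$, such that $\P(\mathcal E>c_1uk\psi)\le e^{-ukL}$ for all $u\ge1$.
\end{lemma}

\begin{proof}
For $|T|\le\kappa_0$ put $\Gamma:=\Pi_S-\Pi_T$ and $\mathcal E_T:=\|\Pi_T^\perp\mu\|^2$. Then $\mu\T\Gamma\mu=\mathcal E_T-\mathcal E_S$, $\|\Gamma\mu\|\le\sqrt{\mathcal E_T}+\sqrt{\mathcal E_S}$, $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le3kl$. There are at most $e^{3kL}$ sets $T$. Take $x=5ukL$ in \eqref{LM} and in the normal tail bound. With probability at least $1-e^{-ukL}$, all $T$ satisfy
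\[
q(\Pi_S,y^0)-q(\Pi_T,y^0)\ge\mathcal E_T-\mathcal E_S-c\big(\sqrt{\mathcal E_T}+\sqrt{\mathcal E_S}\big)\sqrt{ukL}-cuk\psi .
\]
For $T=Z_{\kappa_0}$ the left side is not positive. Since $\mathcal E_S\le\|e\|^2\le k\psi$, the claim follows.
\end{proof}

\begin{lemma}\label{screen}
Given $\varepsilon$ and $c_1$, there are $\gamma$ and $N$, depending only on $\varepsilon,c_1,K$, with the following property. Run steps 2 and 3 at a level $\kappa=o(s)$ with $\kappa\ge|S|$, starting from a nonrandom set $P_0$ with $|P_0|\le2\kappa$ and $\|\Pi_{P_0}^\perp\mu\|^2\le c_1\kappa\psi_\kappa$. With probability at least $1-\varepsilon-o(1)$, the set $P=S_\kappa$ satisfies
\begin{equation}\label{good}
\|B_{P,S}\mu\|^2\le\sigma_1^2t_\kappa(A)|S|+\varepsilon\kappa\psi_\kappa .
\end{equation}
\end{lemma}

\begin{proof}
In this proof we write $k$ for $\kappa$ and $t$ for $t_k(A)$. Let $\gamma$ and $N$ be arbitrary constants for the moment. For $P\supset P_0$ put $g_i(P):=\|U_i\T\Pi_P^\perp\mu\|^2$. The sum of $g_i(P)$ over any $s$ groups is at most $Kc_1k\psi$. Hence $Y(P):=\{i:g_i(P)>\gamma\psi\}$ has $O(k)$ elements.

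\emph{Cleaning.} The copy $y^{2,j}$ is independent of $(P_j,T_j)$. By \eqref{var}, a group of $T_j$ with $g_i(P_j)\le\gamma\psi$ is accepted with probability $O(1/L)$, and one with $g_i(P_j)\ge3\gamma\psi$ is rejected with probability $O(1/L)$. By Markov's inequality, with probability tending to one the following hold in every round:
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] at most $k/\sqrt L$ accepted groups lie outside $Y(P_j)$;
\item[(b)] the sum of $g_i(P_j)$ over the rejected groups of $T_j$ is at most $4\gamma k\psi$.
\end{itemize}
Let $\mathcal P$ consist of all sets which can be reached from $P_0$ in at most $N$ rounds, each adding at most $k$ groups and obeying (a). This family is not random, and $\log|\mathcal P|=O(k\sqrt L)=o(kL)$.

\emph{Noise.} Write $y^1=\mu+\sigma_1z$, and recall that $\sigma_1^2\le2$. With probability tending to one, for all $P\in\mathcal P$ and $|T|\le k$,
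\begin{align*}
q(B_{P,T},z)&\le t|T|+\varepsilon k\psi/8,\\
|\langle B_{P,T}\mu,B_{P,T}z\rangle|&\le2\sqrt{KkL}\,\|B_{P,T}\mu\|,\\
q(B_{P,S},y^1)&\ge\|B_{P,S}\mu\|^2-\varepsilon k\psi/4 .
\end{align*}
The first line is Lemma \ref{null}. The second is a union bound for normal variables, since $\|B_{P,T}\|\le\sqrt K$. The third follows from \eqref{dev} and a union bound over $\mathcal P$ alone, since $\|B_{P,S}\mu\|^2\le Kc_1k\psi$.

\emph{Progress.} Suppose that all these events occur and that $P_j$ violates \eqref{good}. The criterion in step 2 then exceeds $3\varepsilon k\psi/4$ at $T=S$, and so also at $T_j$. With $b:=\|B_{P_j,T_j}\mu\|$ we obtain
\[
b^2+4b\sqrt{2Kk\psi}\ge\varepsilon k\psi/2 .
\]
Thus $b^2\ge c_2k\psi$, where $c_2$ depends only on $\varepsilon$ and $K$. By \eqref{B}, $b^2\le K^2\sum_{i\in T_j}g_i(P_j)$. Choose $\gamma:=c_2/(8K^2)$. By (b), the set $T'$ of accepted groups satisfies
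\[
4\gamma k\psi\le\sum_{i\in T'}g_i(P_j)=\big\|U_{T'}\T(\Pi_{P_{j+1}}-\Pi_{P_j})\mu\big\|^2\le K\Big(\|\Pi_{P_j}^\perp\mu\|^2-\|\Pi_{P_{j+1}}^\perp\mu\|^2\Big).
\]
The differences on the right are nonnegative in every round and add up to at most $c_1k\psi$. So at most $Kc_1/(4\gamma)$ of the sets $P_j$ violate \eqref{good}. Take $N\ge Kc_1/(4\gamma\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Fix $\eta$. We will choose a large $M_0$, then a small $\varepsilon$, and then $\gamma$ and $N$ from Lemma \ref{screen}, all depending only on $\eta$ and $K$. We show that along any sequence of problems the claimed bound holds with remainder $(c\sqrt\eta+o(1))\sqrt{k\psi}$, where $c$ depends only on $K$. The theorem follows by letting $\eta\to0$ slowly as $s/\bar k\to\infty$.

Put $\theta^\kappa:=V_{S_\kappa}\mu$ and $r_\kappa:=\kappa\psi_\kappa$. For $\kappa\le\kappa'<2\bar k$ we have $L_\kappa/L_{\kappa'}\le1+\frac12\log(\kappa'/\kappa)$, and hence
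\begin{equation}\label{growth}
\sqrt{\kappa'/\kappa}\le r_{\kappa'}/r_\kappa\le\kappa'/\kappa .
\end{equation}
For $\kappa\ge\kappa_0$ the set $S_\kappa$ contains $Z_{\kappa_0}$, so
\begin{equation}\label{crude}
\|\theta^\kappa-\theta\|^2\le K\|\Pi_{S_\kappa}\mu-U\theta\|^2\le2K(\mathcal E+r_k).
\end{equation}
Step 4 is a version of Lepski's method \cite{Lep}. Its statistic $q_\kappa$ estimates $d_\kappa:=\|\theta^\kappa-\theta^{\kappa/2}\|^2$ from an independent copy, with a matrix of rank $O(\kappa l)$.

\emph{High levels.} Let $\kappa>M_0\kappa_0$ with $M_0$ large. By \eqref{growth}, \eqref{crude} and Lemma \ref{pilot}, $d_\kappa\le\eta r_\kappa/2$ except with probability $\exp(-cL\sqrt{\kappa/k})$. In that case \eqref{dev} bounds the probability of $q_\kappa>\eta r_\kappa$ by $4\exp(-c\kappa L_\kappa)$. Summing over the levels gives
\begin{equation}\label{high}
\P(\hat\kappa>M_0\kappa_0)\to0,\qquad\E\hat\kappa=O(k).
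\end{equation}

\emph{Low levels.} Put $\kappa^*:=\max\{\hat\kappa,\kappa_0\}$. By the definition of $\hat\kappa$,
\[
\|\theta^{\hat\kappa}-\theta^{\kappa^*}\|\le\sum_{\kappa\le\kappa_0}\sqrt{d_\kappa}\,\mathbf 1\{q_\kappa\le\eta r_\kappa\}.
\]
Condition on the sets $S_\kappa$. If $d_\kappa>2\eta r_\kappa$, then \eqref{var} gives $d_\kappa\P(q_\kappa\le\eta r_\kappa)\le c(1+l/\psi_\kappa)=o(r_\kappa)$, uniformly in $\kappa$. So each term of the sum has second moment at most $2\eta r_\kappa$. By \eqref{growth} and Minkowski's inequality, the $L^2$ norm of the sum is at most an absolute constant times $\sqrt{\eta r_k}$.

\emph{Middle levels.} Condition on $y^0$ and apply Lemmas \ref{pilot} and \ref{screen}. With probability at least $1-\varepsilon(1+\log_2M_0)-o(1)$, inequality \eqref{good} holds at all levels in $[\kappa_0,M_0\kappa_0]$, and by \eqref{high} the level $\kappa^*$ is one of them. Let $P:=S_{\kappa^*}$. Since $V_{P\cup S}\mu=\theta+V_{P\cup S}e$,
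\[
\|A_P(\theta-\theta^{\kappa^*})\|\le\|B_{P,S}\mu\|+\sqrt K\|e\|.
\]
Since $\theta^{\kappa^*}$ vanishes outside $P$,
\[
\|\theta-\theta^{\kappa^*}\|^2\le\|A_P(\theta-\theta^{\kappa^*})\|^2+\|\theta\|^2-\|A\theta\|^2 .
\]
Also $t_{\kappa^*}(A)\le t_k(A)$. So on this event
\[
\|\theta-\theta^{\kappa^*}\|\le\Big(\sigma_1^2kt_k(A)+2\varepsilon M_0r_k+\|\theta\|^2-\|A\theta\|^2\Big)^{1/2}+\sqrt K\|e\| .
\]
Here $(\sigma_1^2-1)kt_k(A)\le16K\eta r_k$. Off this event we use \eqref{crude}. Lemma \ref{pilot} bounds $\E(\mathcal E/r_k)^2$ in terms of $\eta$ alone. Thus, for small $\varepsilon$, the complement contributes at most $\eta r_k$ to $\E\|\theta-\theta^{\kappa^*}\|^2$, and $2\varepsilon M_0\le\eta$.

\emph{The last step.} Condition on $S_{\hat\kappa}$. For $i\in S_{\hat\kappa}$ put $b:=\|\theta_i^{\hat\kappa}\|$, and let $q$ be the statistic in step 5. It has mean $b^2$ and variance at most $c(b^2+l)$, and
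\[
(\hz_i-b)^2\le\min\big\{|q-b^2|,\ (q-b^2)^2/b^2\big\}.
\]
Use the first bound if $b^2\le\sqrt l$ and the second otherwise. This gives $\E(\hz_i-b)^2\le c\sqrt l$. By \eqref{high}, $\E\|\hz-\eff{\theta^{\hat\kappa}}\|^2=O(k\sqrt l)=o(r_k)$. Finally $\|\eff{\theta^{\hat\kappa}}-\eff\theta\|\le\|\theta^{\hat\kappa}-\theta\|$, and Minkowski's inequality combines the estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{oracle} with $A=\Id$ and $e=0$ gives the adaptive upper bound, because $t_k\le2K\psi$. Together with Proposition \ref{lower} it gives $k\bar t_k-o(k\psi)\le\mathcal R_k\le kt_k+o(k\psi)$. Since $t_k\le\bar t_k$, both asymptotic identities follow.
\end{proof}

\section{Sparse additive models}\label{appA}

\begin{proof}[Proof of Theorem \ref{additive}]
Put $\rho:=nR^2/\sigma^2$ and $b^2:=2/((2\alpha+1)(4\alpha+1))$. We use weights of Ermakov's form \cite{Erm}:
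\[
J:=\Big(\frac\rho{b\sqrt L}\Big)^{2/(4\alpha+1)},\qquad a_j:=\big(1-(j/J)^{2\alpha}\big)_+,\qquad h^2:=\sum_ja_j^2 .
\]
The assumptions give $L\to\infty$ and $L=o(J)$. Comparing sums with integrals,
\begin{equation}\label{sums}
h\sim2\alpha b\sqrt J,\qquad\sum_ja_j\sim\frac{2\alpha J}{2\alpha+1},\qquad\sum_jj^{2\alpha}a_j\sim\alpha b^2J^{2\alpha+1},
\end{equation}
and $\rho J^{-2\alpha}=b\sqrt{JL}$. After multiplying the loss by $n/\sigma^2$, the claim is that the minimax risk is asymptotic to $(4\alpha+1)bk\sqrt{JL}$.

Fix a large $\omega$ and let $l:=\lceil\omega J\rceil$. Let $U_i$ contain the values of $n^{-1/2}\varphi_j(x_i)$, $j\le l$, at the $n$ sample points, and put $\theta_{ij}:=\sqrt nf_{ij}/\sigma$. The vector of responses divided by $\sigma$ is $U\theta+e+z$, where $e$ comes from the terms with $j>l$.

\emph{The design.} Decrease $s$, if necessary, so that $s/k\to\infty$ and $s^2l\log(mn)=o(n)$. For $|T|\le s$ the rows of $\sqrt nU_T$ have squared norm at most $2sl$, and $\E G_T\succeq K^{-1}\Id$ by \eqref{conc}. By the matrix Chernoff inequality \cite{Tro}, $(1-\delta)\E G_T\preceq G_T\preceq(1+\delta)\E G_T$ except with probability $2sl\exp(-\delta^2n/(6Ksl))$. So for some $\delta\to0$ this holds for all $T$ with probability $1-o(1/n)$, and then \eqref{SR} holds with $2K$.

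The squared entries of $e$ are independent, have mean at most $Kk\rho l^{-2\alpha}/n$, and are bounded by $ck^2l^{1-2\alpha}$. The scalar Chernoff inequality gives
\[
\|e\|^2\le2Kk\rho l^{-2\alpha}\le2Kb\,\omega^{-2\alpha}k\sqrt{JL}\le k\psi
\]
except with probability $e^{-cn/(kl)}=o(1/n)$. Designs for which one of these bounds fails contribute $o(k)$ to the rescaled risk of any estimator projected on the ball of radius $\sqrt{k\rho}$. We may therefore ignore them.

\emph{Upper bound.} Take $A_i:=\operatorname{diag}(\sqrt{a_j})$. For all $|C|\le s$ we have $\|AG_C^{-1}A\|_F\le2K\sqrt{|C|}\,h$, which is at most $|C|h$ if $|C|\ge4K^2$. For $i\ne j$, Bessel's inequality applied to the joint density gives $\|\E G_{ij}\|_F\le K$. Thus for smaller $C$ we have $\|G_C-\Id\|_F=o(\sqrt l)$, and $\|AG_C^{-1}A\|_F\le|C|h+o(\sqrt l)$. Now \eqref{LM} with $x=L$ gives $t_k(A)\le(2+o(1))h\sqrt L$. Moreover $\|\theta\|^2-\|A\theta\|^2\le k\rho J^{-2\alpha}$. By \eqref{sums},
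\[
kt_k(A)+\|\theta\|^2-\|A\theta\|^2\le(4\alpha+1+o(1))\,bk\sqrt{JL}.
\]
The squared distance from $\eff\theta$ to the rescaled target is at most $k\rho l^{-2\alpha}\le\omega^{-2\alpha}bk\sqrt{JL}$. Apply Theorem \ref{oracle} given the design, and then let $\omega\to\infty$.

\emph{Lower bound.} Fix $\varepsilon\in(0,1)$, and let $\nu'$ be the law of independent $\theta_{ij}\sim\mathcal N(0,v_j)$, where $v_j:=2(1-\varepsilon)a_j\sqrt L/h$. By \eqref{sums},
\[
\frac14\sum_jv_j^2=(1-\varepsilon)^2L,\qquad\sum_jj^{2\alpha}v_j\sim(1-\varepsilon)\rho,\qquad\sum_jv_j\sim(1-\varepsilon)(4\alpha+1)b\sqrt{JL}.
\]
The variance of $\sum_jj^{2\alpha}\theta_{ij}^2$ is $O(\rho^2/J)$, so the smoothness constraint holds with probability tending to one. Let $\nu$ be $\nu'$ conditioned on this constraint.

Given a design as above, $\|G_{ii}-\Id\|\to0$. Hence, under the mixture defined by $\nu'$, its log-likelihood ratio has mean at most $((1-\varepsilon)^2+o(1))L$ and variance $O(L)$, by the computation in Proposition \ref{lower}. Since $\nu\le2\nu'$, Lemma \ref{bayes} applies to the packing by singletons, with $\nu_{\{i\}}=\nu$ and $\pi_{\{i\}}=(1-\varepsilon)k/m$. This prior does not depend on the design, so its conclusion may be averaged over designs. The rescaled minimax risk is therefore at least $((1-\varepsilon)^2-o(1))(4\alpha+1)bk\sqrt{JL}$, and $\varepsilon$ is arbitrary.
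\end{proof}

\end{document}
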